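# Dynamic Regret for Ensembles of Any Size: A Multilevel Bandit with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandits with expert advice let a learner choose online among an ensemble of decision rules. When the experts' expected rewards drift within a variation budget $V_T$, the REXP4 algorithm of Pang, Dong, Wu and Hospedales has dynamic regret of order $(A\log N\cdot V_T)^{1/3}T^{2/3}$, for $N$ experts, $K$ arms and $A=\min\{N,K\}$. Later guarantees also grow with $N$, and for static regret such growth is unavoidable. We show that under this variation budget it can be removed. Using a multilevel reward estimator, we replace $\log N$ by $\min\{\log N,\log^2A\}$, with no restriction on the advice beyond the budget. This is optimal up to a factor $(\log A)^{2/3}$ for every $N$. We also give bounds independent of $N$ for adaptive environments and for an unknown budget, and we find the exact minimax rate for deterministic advice.

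## I. Introduction

Many learning systems have a collection of plausible decision rules and no advance knowledge of which will work. In active learning, for example, the rules are query criteria and the decisions are points to label. Treating rules as experts and decisions as arms gives a multi-armed bandit (MAB) with expert advice [2], [3], [4].

Pang et al. [1] observed that the best rule changes during learning. They therefore measured regret against an oracle that follows the best expert at every step, assuming that the experts' expected rewards have total variation at most $V_T$. Their algorithm REXP4 restarts EXP4 periodically, and its regret has leading term $(A\log N\cdot V_T)^{1/3}T^{2/3}$.

The factor $\log N$ matters for rich ensembles, such as those formed by combining or re-parametrising base rules. With $N=2^K$ experts the bound scales as $K^{2/3}$, whereas the known lower bound scales as $K^{1/3}$. For larger ensembles the gap is unbounded. Substituting a better static regret guarantee cannot close it, because the static minimax regret is $\Theta(\sqrt{KT\log(N/K)})$ [6], [8].

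However, the variation budget carries information that the restart argument does not use. Two experts who give the same advice at one step have the same expected reward at that step. Their expected rewards then stay close for some time, even if their advice diverges. One can therefore stand in for the other.

Here we apply this observation recursively, at finer and finer notions of similar advice. The result is an estimator of all the experts' rewards whose uniform error does not grow with $N$. Combined with restarts, it gives dynamic regret with leading term at most of order $(A\log^2A\cdot V_T)^{1/3}T^{2/3}$, for an ensemble of any size.

## II. Background and Related Work

### A. Bandit Algorithms

**Multi-armed Bandit.** With $A$ arms, $T$ steps and rewards in $[0,1]$, the INF algorithm has expected regret $O(\sqrt{AT})$ against each fixed arm, even when rewards depend on past play [5]. For $T\ge A$, every policy has regret $\Omega(\sqrt{AT})$ on some stationary Bernoulli instance [4, proof of Theorem 5.1].

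**Multi-armed Bandit with Expert Advice.** EXP4 has static regret $O(\sqrt{KT\log N})$ [4]. For $N\ge2K$, Kale [6] reduced the logarithm to $\log(N/K)$; see also [7]. Chase, Ito and Mehalel [8] proved a matching lower bound against adaptive adversaries. Eldowa et al. [9] exploit similarity between experts whose advice is fixed over time. In our setting, which experts are similar may change at every step.

### B. Non-stationary Bandits

**Known variation budget.** Without advice, Besbes, Gur and Zeevi [10, Theorem 1] proved a dynamic regret lower bound of $\Omega((AV_T)^{1/3}T^{2/3})$ for $A$ Bernoulli arms, $T\ge2$ and $V_T\in[1/A,T/A]$. They also gave the restart argument used in [1]. Applying it to the algorithms of [5], [6] gives the leading term $(A\log(2N/A)\cdot V_T)^{1/3}T^{2/3}$. This is the best earlier guarantee that we know for the model of [1].

**Unknown variation budget.** Following [11], Chen et al. [12] obtained $\tilde O((K\log N\cdot V_T)^{1/3}T^{2/3}+\sqrt{KT\log N})$ for contextual bandits without knowing the budget. Wei and Luo [13] recovered this by a general reduction, which we use. Recent work of Zhang [14] concerns an unknown number of switches in adversarial bandits without advice.

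**Why lower bounds involving $N$ do not apply.** The static problem has no variation budget. In [11], [12], both the budget and the oracle are defined through a distribution over contexts. In [1], and here, they are defined through the advice actually issued. Our results rely on this definition and make no claim about the other two models.

**Sources of our techniques.** Elimination with a low-variance sampling distribution follows [15], and our confidence schedule follows [5], [16]. Each level of our estimator is a doubly robust correction [17]. The levels are combined in the spirit of multilevel Monte Carlo [18] and algorithmic chaining [19]. Choosing a point in each cell by optimising a functional is an idea from generic chaining [20]. The new ingredient is a separate hierarchy of cells at every time step, with the variation budget connecting the hierarchies.

## III. Non-stationary Multi-Armed Bandit with Arbitrarily Many Experts

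### A. Restarting Elimination with Multilevel Estimates: RELM

Let $N,K\ge2$. At step $t$ the environment chooses probability vectors $\xi_t^1,\dots,\xi_t^N$ over the arms, and mean rewards $\mu_t\in[0,1]^K$. The learner sees the advice and draws an arm $k_t$. Given the past and the environment's choice, the reward vector $r_t\in[0,1]^K$ has mean $\mu_t$ and is independent of $k_t$. Only $r_t(k_t)$ is revealed. Write

$$y_t(n)=\langle\xi_t^n,\mu_t\rangle,\qquad y_t^*=\max_ny_t(n),\qquad V[s,t]=\sum_{\tau=s}^{t-1}\max_n|y_\tau(n)-y_{\tau+1}(n)|.$$

The environment is *oblivious* if the advice and means are fixed in advance, which corresponds to the worst case over sequences in [1]. It is *adaptive* if they may depend on past play. In either case, $\mathcal V$ denotes the environments with $V[1,T]\le V_T$ on every path.

**Definition 1** (Dynamic regret [1]).

$$R^\pi(\mathcal V,T)=\sup_{\mathcal V}\ \mathbb E^\pi\sum_{t=1}^T\big(y_t^*-\mu_t(k_t)\big).$$

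If $N<K$, we regard "follow expert $n$" as an arm that expert $n$ always recommends. This leaves $y_t$ unchanged, so in defining and analysing RELM we assume $K=A$.

Logarithms are natural. Put $\lambda=\log(16A)$, and let $J\ge0$ be the least integer such that

$$2^J\lambda\ge\log\min\{N,5^A\}.\tag{1}$$

RELM has two modes, with the following parameters. In both, $M_0\le2D$ and $B\ge2$.

| Mode | Environment | $M_0$ | $D$ | $B$ |
|---|---|---|---|---|
| shared | oblivious | $\lceil A\lambda\rceil$ | $A\lambda$ | $2(J+1)$ |
| split | adaptive | $(J+1)\lceil A\lambda\rceil$ | $A\lambda(J+1)^3$ | $4$ |

**Algorithm 1: RELM**

*Inputs:* a mode and a batch size $\Delta_T$.

At the start of each batch of $\Delta_T$ steps, set $\mathcal E_0=\{1,\dots,N\}$. Run phases $\ell=0,1,\dots$ until the batch ends:

1. Play $M_\ell=2^\ell M_0$ steps. At step $t$, let $\mathcal K_t$ be the union of the supports of $\xi_t^n$, $n\in\mathcal E_\ell$. Draw $k_t$ from the distribution $p_t$ that maximises $\sum_{k\in\mathcal K_t}\log p(k)$ over $\operatorname{conv}\{\xi_t^n:n\in\mathcal E_\ell\}$.
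2. Compute estimates $\hat y_\ell(n)$, $n\in\mathcal E_\ell$, from this phase by Algorithm 2.
3. Set $x_\ell=\log(\Delta_T/M_\ell)$, $\theta_\ell=(50+4x_\ell)\sqrt{D/M_\ell}$, and
$$\mathcal E_{\ell+1}=\Big\{n\in\mathcal E_\ell:\ \hat y_\ell(n)\ge\max_{\mathcal E_\ell}\hat y_\ell-2\theta_\ell\Big\}.$$

The objective in step 1 is finite at the uniform mixture of the advice, so $p_t$ is positive on $\mathcal K_t$. Its derivative at $p_t$ in the direction $\xi_t^n-p_t$ is nonpositive. Hence

$$\sum_{k\in\mathcal K_t}\frac{\xi_t^n(k)}{p_t(k)}\le K\qquad(n\in\mathcal E_\ell).\tag{2}$$

### B. Regret Bounds

**Theorem 1.** *Let $\pi$ be RELM, in shared mode for oblivious environments or split mode for adaptive ones, with*

$$\Delta_T=\min\big\{T,\ \lceil D^{1/3}(T/(BV_T))^{2/3}\rceil\big\},$$

*and $\Delta_T=T$ if $V_T=0$. There is an absolute constant $C$ such that, for all $T\ge1$, $N,K\ge2$ and $V_T\ge0$,*

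$$R^\pi(\mathcal V,T)\le C\big[(DB\,V_T)^{1/3}T^{2/3}+\sqrt{DT}\big].\tag{3}$$

*In particular, for oblivious environments,*

$$R^\pi(\mathcal V,T)=O\Big(\big(A\min\{\log N,\log^2A\}\,V_T\big)^{1/3}T^{2/3}+\sqrt{AT\log A}\Big).$$

*For adaptive environments, with $\Lambda=\min\{\log N,\log^4A\}$,*

$$R^\pi(\mathcal V,T)=O\big((A\Lambda V_T)^{1/3}T^{2/3}+\sqrt{A\Lambda T}\big).$$

For a given $A$, the number of experts enters (3) only through $J$. This grows no faster than $\log\log N$ and never exceeds $\log_2A$.

The next theorem shows how little room remains. We call advice *deterministic* if each $\xi_t^n$ is concentrated on one arm.

**Theorem 2.** *For deterministic advice there is a policy with*

$$R^\pi(\mathcal V,T)=O\big((AV_T)^{1/3}T^{2/3}+\sqrt{AT}\big),$$

*even in adaptive environments. For $T\ge A$ and $V_T\in[1/A,T/A]$, every policy has regret at least of this order in oblivious environments with deterministic advice.*

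The lower bound is a direct embedding of those in [4], [10]. It shows that the additive term, which is omitted in [1], is needed at short horizons. For example, the regret is linear when $N=K=T$ and $V_T=1/T$.

**Theorem 3.** *There is a policy that is not given $V_T$ and satisfies, in oblivious environments and for all $V_T\ge0$,*

$$R^\pi(\mathcal V,T)=\tilde O\big((AV_T)^{1/3}T^{2/3}+\sqrt{AT}\big).$$

*Here $\tilde O$ hides only a fixed power of $\log(2T)$.*

### C. Multilevel Estimation of Expert Rewards

The estimator is built on the identity

$$y_t(n)=\langle\xi_t^n-\xi_t^{n'},\mu_t\rangle+y_t(n').$$

If $n'$ gives similar advice to $n$ at step $t$, the first term has a low-variance estimate. The second term changes slowly, so it can be estimated from other steps. We choose $n'$ from a small set of representatives and repeat with a coarser set. Roughly, level $j$ has variance $K2^{-j}$ and must be accurate for $e^{2^j\lambda}$ experts, and these two effects balance.

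**Windows.** Fix a phase with active set $\mathcal E$, first step $s$ and length $M$. We use windows $I_0,\dots,I_J$ of $m$ steps each.

- In shared mode, every window is the whole phase, and $m=M$.
- In split mode, the phase is cut into consecutive windows in the time order $I_J,I_{J-1},\dots,I_0$, and $m=M/(J+1)$.

In both modes $m\ge K\lambda$.

**Scales.** Define the rescaled advice

$$u_t^n(k)=\frac{\xi_t^n(k)}{\min\{1,Kp_t(k)\}}\quad(k\in\mathcal K_t),$$

with $u_t^n(k)=0$ for other arms. By (2), $\sum_ku_t^n(k)\le2$. For a vector $z$ of $K$ nonnegative integers, define the code length

$$h(z)=\sum_{k:\,z_k\ge1}\log\big(Kz_k(z_k+1)\big).$$

With floors taken coordinatewise, put

$$a_{t,j}(n)=2^j\sum_k\min\{u_t^n(k),2^{-j}\}^2,\qquad g_{t,j}(n)=\frac{h(\lfloor2^ju_t^n\rfloor)}{2^j\lambda}.$$

These measure the variance and the description length at scale $2^{-j}$. Their accumulated cost is

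$$c_j(n)=\frac2m\sum_{t\in I_0}\sum_{i<j}\big(a_{t,i}(n)+g_{t,i}(n)\big)\quad\text{(shared)},\qquad c_j(n)=20j\quad\text{(split)}.$$

Finally, let $\hat r_t(k)=r_t(k)/p_t(k)$ if $k=k_t$, and $\hat r_t(k)=0$ otherwise.

**Algorithm 2: Multilevel estimator**

1. For $0\le j<J$ and $t\in I_{j+1}$, partition $\mathcal E$ into *cells* according to the label $\lfloor2^ju_t^n\rfloor$. In each cell choose a representative that minimises $c_j+a_{t,j}$, breaking ties by index. Let $\rho_{t,j}(n)$ be the representative of the cell containing $n$.
2. For $n\in\mathcal E$ compute
$$f_0(n)=\frac1m\sum_{t\in I_0}\langle\xi_t^n,\hat r_t\rangle,$$
$$f_{j+1}(n)=\frac1m\sum_{t\in I_{j+1}}\Big[\big\langle\xi_t^n-\xi_t^{\rho_{t,j}(n)},\hat r_t\big\rangle+f_j\big(\rho_{t,j}(n)\big)\Big].\tag{4}$$
3. Using only the advice at step $s$, choose $\mathcal S\subseteq\mathcal E$ with $|\mathcal S|\le5^K$, and coefficients such that $\xi_s^n=\sum_{b\in\mathcal S}\alpha_{nb}\xi_s^b$ and $\sum_b|\alpha_{nb}|\le2$ for all $n\in\mathcal E$. These exist by Lemma 1 below.
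4. Return $\hat y(n)=\sum_{b\in\mathcal S}\alpha_{nb}f_J(b)$.

**Proposition 1.** *Use shared mode in an oblivious environment or split mode in an adaptive one, and let $v=V[s,s+M-1]$. For each $x\ge0$, conditionally on the history before the phase, with probability at least $1-e^{-x}$,*

$$\max_{n\in\mathcal E}|\hat y(n)-y_s(n)|\le(50+4x)\sqrt{D/M}+Bv.$$

### D. Discussion of the Dependence on Ensemble Size

Table I lists the factor $G$ in the leading term $(GV_T)^{1/3}T^{2/3}$, up to constants.

**Table I. Summary of dynamic regret bounds**

| Algorithm | Advice | $G$ | $G$ when $N=2^K$ |
|---|---|---|---|
| REXP4 [1] | any | $A\log N$ | $K^2$ |
| Restarted [5], [6] | any | $A\log(2N/A)$ | $K^2$ |
| RELM, shared | any | $A(J+1)\log A$ | $K\log^2K$ |
| RELM, split | any | $A(J+1)^3\log A$ | $K\log^4K$ |
| Theorem 2 | deterministic | $A$ | $K$ |
| Lower bound [10] | deterministic | $A$ | $K$ |

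The gain over both earlier bounds is unbounded whenever $\log N/\log K\to\infty$. For randomised advice with $N$ polynomial in $K$, RELM gives no gain. In that range the restarted algorithms of [5], [6] can be better by a logarithmic factor when $N$ is close to or below $K$.

## IV. Proofs

### A. Two Deterministic Lemmas

The first lemma is a standard volume argument.

**Lemma 1.** *Every finite family of probability vectors in $\mathbb R^K$ has a subfamily of size at most $5^K$ that expresses each member as a linear combination with coefficients of $\ell_1$-norm at most $2$.*

*Proof.* Let $P$ be the convex hull of the vectors and their negatives. It is the unit ball of a norm on their span, which has dimension at most $K$. Take a maximal subfamily with pairwise distances greater than $1/2$ in this norm. The balls of radius $1/4$ around its members are disjoint and lie in $\frac54P$, so there are at most $5^K$ members.

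Let $Q$ be the convex hull of these members and their negatives. Maximality and convexity give $P\subseteq Q+\frac12P$. Comparing support functions gives $P\subseteq2Q$. ∎

**Lemma 2.** *We have $\sum_ze^{-h(z)}\le e$. For every $t$ and $n\in\mathcal E$,*

$$\sum_{j\ge0}a_{t,j}(n)\le6,\qquad\sum_{j\ge0}g_{t,j}(n)\le4.$$

*Proof.* Since $\sum_{i\ge1}1/(i(i+1))=1$, the first sum equals $(1+1/K)^K\le e$.

Consider one coordinate $u=u_t^n(k)>0$, and let $x_0\in[1,2)$ differ from $u$ by a factor that is a power of two. Its contribution to $\sum_ja_{t,j}(n)$ is

$$u\sum_{j\ge0}\min\{2^ju,(2^ju)^{-1}\}\le u(x_0+2/x_0)\le3u.$$

The coordinate contributes to $g_{t,j}(n)$ only if $2^ju\in[2^i,2^{i+1})$ for some $i\ge0$, and each $i$ occurs for at most one $j$. In that case $2^{-j}\le u2^{-i}$, and $z=\lfloor2^ju\rfloor$ satisfies $z(z+1)\le4^{i+1}$. Its total contribution is therefore at most

$$\frac u\lambda\sum_{i\ge0}2^{-i}\big(\log K+(i+1)\log4\big)=2u.$$

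Now sum over coordinates, using $\sum_ku_t^n(k)\le2$. ∎

It follows that, in both modes, $c_0=0$ and

$$c_{j+1}(n)\ge c_j(n)+\frac2m\sum_{t\in I_{j+1}}\big(a_{t,j}(n)+g_{t,j}(n)\big).\tag{5}$$

In shared mode we also have $c_J(n)\le20$, however large $J$ is.

### B. Proof of Proposition 1

Condition on the history before the phase. Let $\|\cdot\|$ be the maximum norm over $\mathcal E$. Define $\tilde f_j$ by the same recursion as $f_j$, with $\mu_t$ in place of $\hat r_t$, and put $Z_j=f_j-\tilde f_j$. Set

$$\sigma=\sqrt{K\lambda/m}\le1,\qquad\eta_j=\frac{2^j\sigma}{2K},\qquad\text{so that}\qquad\frac1{\eta_jm}=\frac{2\sigma}{2^j\lambda}.$$

**Step 1: Drift.** Let $\bar y_j=\frac1m\sum_{t\in I_j}y_t$. Then $\tilde f_0=\bar y_0$, and (4) gives

$$\tilde f_{j+1}(n)-\bar y_{j+1}(n)=\frac1m\sum_{t\in I_{j+1}}(\tilde f_j-y_t)\big(\rho_{t,j}(n)\big).$$

By induction and the triangle inequality,

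$$\|\tilde f_J-y_s\|\le\|\bar y_J-y_s\|+\sum_{j<J}\ \max_{t\in I_{j+1}}\|\bar y_j-y_t\|.$$

In shared mode each of these $J+1$ terms is at most $v$. In split mode they are bounded by the variations over the intervals $I_J$ and $I_{j+1}\cup I_j$, which count each increment at most twice. In both modes,

$$\|\tilde f_J-y_s\|\le Bv/2.\tag{6}$$

**Step 2: Noise at one level.** Put $d_{t,0}^n=\xi_t^n$ and $d_{t,j+1}^n=\xi_t^n-\xi_t^{\rho_{t,j}(n)}$. Define

$$X_j(n)=\frac1m\sum_{t\in I_j}\langle d_{t,j}^n,\hat r_t-\mu_t\rangle,\qquad Q_j(n)=\frac1m\sum_{t\in I_j}\sum_{k\in\mathcal K_t}\frac{d_{t,j}^n(k)^2}{p_t(k)},$$

and $W_j(n)=|X_j(n)|-\eta_jQ_j(n)$. Then

$$Z_0=X_0,\qquad Z_{j+1}(n)=X_{j+1}(n)+\frac1m\sum_{t\in I_{j+1}}Z_j\big(\rho_{t,j}(n)\big).\tag{7}$$

By (2), $\xi_t^n(k)/p_t(k)\le K$ and $Q_0(n)\le K$. In particular, $\eta_0Q_0(n)\le\sigma/2$.

For level $j+1$, write $u=u_t^n(k)$ and $u'=u_t^{\rho_{t,j}(n)}(k)$. The two experts share a cell, so $|u-u'|\le\min\{2^{-j},\max(u,u')\}$. Also,

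$$d_{t,j+1}^n(k)=\min\{1,Kp_t(k)\}\,(u-u').$$

Hence $|d_{t,j+1}^n(k)|/p_t(k)\le K2^{-j}$. Using $\min\{1,Kp\}^2\le Kp$, we also obtain

$$\eta_{j+1}Q_{j+1}(n)\le\frac\sigma m\sum_{t\in I_{j+1}}\Big(a_{t,j}(n)+a_{t,j}\big(\rho_{t,j}(n)\big)\Big).\tag{8}$$

At every level, therefore, $Y=\pm\eta_j\langle d_{t,j}^n,\hat r_t\rangle$ satisfies $|Y|\le\sigma\le1$.

The vector $d_{t,j}^n$ is determined before $k_t$ is drawn. In shared mode this holds because the environment is oblivious, so all the advice, distributions and representatives of the phase are fixed by our conditioning. In split mode it holds because $c_j$ is constant, so the representatives at step $t$ depend only on the advice at step $t$.

Given the past, $Y$ has mean $\pm\eta_j\langle d_{t,j}^n,\mu_t\rangle$ and second moment at most $\eta_j^2\sum_kd_{t,j}^n(k)^2/p_t(k)$. The inequality $e^Y\le1+Y+Y^2$ gives $\mathbb Ee^Y\le\exp(\mathbb EY+\mathbb EY^2)$ conditionally. Applying this successively over $t\in I_j$, and adding the two signs, gives

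$$\mathbb E\exp\big(\eta_jmW_j(n)\big)\le2.\tag{9}$$

This holds conditionally on everything determined before the first arm of $I_j$ is drawn.

**Step 3: Weighted union bounds.** For $j<J$ and $t\in I_{j+1}$, let $z$ range over the labels of the cells, and let $n_z$ be the corresponding representative. Define

$$\Phi_{t,j}=\sum_z\exp\big(-h(z)+\eta_jmW_j(n_z)\big),\qquad\Phi_*=\frac1{|\mathcal S|}\sum_{b\in\mathcal S}\exp\big(\eta_JmW_J(b)\big).$$

These labels and representatives are determined before the first arm of $I_j$ is drawn. In split mode, this is because $I_{j+1}$ precedes $I_j$. Likewise, $\mathcal S$ is determined before the first arm of $I_J$ is drawn. By (9) and Lemma 2, $\mathbb E\Phi_{t,j}\le2e$ and $\mathbb E\Phi_*\le2$.

Each sum is at least any one of its terms, and $\log|\mathcal S|\le2^J\lambda$ by (1). So for all $n\in\mathcal E$ and $b\in\mathcal S$,

$$W_j\big(\rho_{t,j}(n)\big)\le2\sigma g_{t,j}(n)+\frac{2\sigma}{2^j\lambda}\log\Phi_{t,j},\qquad W_J(b)\le2\sigma+\frac{2\sigma}{2^J\lambda}\log\Phi_*.\tag{10}$$

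**Step 4: Combining the levels.** Let

$$U_j=\sum_{i<j}\frac{2^{-i}}m\sum_{t\in I_{i+1}}\log\Phi_{t,i}.$$

We claim that, for all $n\in\mathcal E$ and $j\le J$,

$$|Z_j(n)|\le W_j(n)+\sigma\Big(\frac12+c_j(n)+\frac{2U_j}\lambda\Big).\tag{11}$$

For $j=0$ this follows from $\eta_0Q_0(n)\le\sigma/2$. Assume (11) at level $j$, and abbreviate $\rho_t=\rho_{t,j}(n)$. Apply it to each $\rho_t$ in (7), and then use (8) and (10):

$$|Z_{j+1}(n)|\le W_{j+1}(n)+\sigma\Big(\frac12+\frac{2U_{j+1}}\lambda\Big)+\frac\sigma m\sum_{t\in I_{j+1}}\Big[a_{t,j}(n)+2g_{t,j}(n)+a_{t,j}(\rho_t)+c_j(\rho_t)\Big].$$

Since $n$ lies in the cell from which $\rho_t$ was chosen,

$$a_{t,j}(\rho_t)+c_j(\rho_t)\le a_{t,j}(n)+c_j(n).$$

By (5), the last term in the preceding display is thus at most $\sigma c_{j+1}(n)$. This proves (11).

Put $U=U_J+2^{-J}\log\Phi_*$. The logarithms in $U$ have nonnegative weights with total $2-2^{-J}$. Thus $e^{U/2}$ is a weighted geometric mean of the $\Phi_{t,j}$, $\Phi_*$ and the constant $1$. The arithmetic–geometric mean inequality gives $\mathbb Ee^{U/2}\le2e$.

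Since $2\log(2e)<\log32\le\lambda$, Markov's inequality gives $U\le\lambda+2x$ with probability at least $1-e^{-x}$. On that event, (10) and (11) imply

$$\max_{b\in\mathcal S}|Z_J(b)|\le\sigma\big(\tfrac92+\|c_J\|+2x\big)\le(25+2x)\sqrt{D/M}.\tag{12}$$

For the last inequality, shared mode has $\|c_J\|\le20$ and $\sqrt{D/M}=\sigma$. Split mode has $\|c_J\|=20J$ and $\sqrt{D/M}=(J+1)\sigma$.

Finally, $y_s(n)=\sum_b\alpha_{nb}y_s(b)$, so

$$|\hat y(n)-y_s(n)|\le2\max_{b\in\mathcal S}|f_J(b)-y_s(b)|.$$

The proposition follows from (6) and (12). ∎

### C. Proof of Theorem 1

Consider one batch and number its steps from $1$. Let $s_\ell$ be the first step of phase $\ell$, and $v_\ell$ the variation within that phase. For a completed phase, define

$$E_\ell=\max_{n\in\mathcal E_\ell}|\hat y_\ell(n)-y_{s_\ell}(n)|,\qquad w_\ell=(E_\ell-\theta_\ell-Bv_\ell)_+,\qquad e_\ell=w_\ell+Bv_\ell.$$

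Thus $E_\ell\le\theta_\ell+e_\ell$.

**The best active expert.** Let $n^*$ maximise $y_{s_\ell}$ over $\mathcal E_\ell$, and let $\hat n$ maximise $\hat y_\ell$. The expert $\hat n$ survives. If $n^*$ does not, then

$$y_{s_\ell}(\hat n)\ge y_{s_\ell}(n^*)+2\theta_\ell-2E_\ell\ge y_{s_\ell}(n^*)-2e_\ell.$$

So elimination lowers the best active value by at most $2e_\ell$. Moving from $s_\ell$ to $s_{\ell+1}$ changes its gap to $y^*$ by at most $2V[s_\ell,s_{\ell+1}]$. By induction,

$$y_{s_\ell}^*-\max_{\mathcal E_\ell}y_{s_\ell}\le2\sum_{i<\ell}e_i+2V[1,s_\ell].\tag{13}$$

**All surviving experts.** Every $n\in\mathcal E_{\ell+1}$ satisfies

$$\max_{\mathcal E_\ell}y_{s_\ell}-y_{s_\ell}(n)\le2\theta_\ell+2E_\ell\le4\theta_\ell+2e_\ell.$$

At a step $t$ of phase $\ell+1$, the value $\langle p_t,\mu_t\rangle$ is a weighted average of $y_t(n)$ over these experts. Add (13) and the further drift $2V[s_\ell,t]$. Since $2B+2\le3B$,

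$$y_t^*-\langle p_t,\mu_t\rangle\le4\theta_\ell+2\sum_{i\le\ell}w_i+3BV[1,t].\tag{14}$$

Inequalities (13) and (14) hold on every path, for any nonnegative thresholds $\theta_\ell$.

**Regret in one batch.** Proposition 1 with $x=x_\ell+x'$ gives, for $x'\ge0$,

$$\Pr\big(w_\ell>4x'\sqrt{D/M_\ell}\big)\le e^{-x'}M_\ell/\Delta_T.$$

Integrating yields $\mathbb Ew_\ell\le4\sqrt{DM_\ell}/\Delta_T$.

Phase $0$ costs at most $\min\{M_0,\Delta_T\}\le\sqrt{2D\Delta_T}$. Phase $\ell+1$ has at most $2M_\ell$ steps, and each $w_\ell$ is charged in at most $\Delta_T$ steps. Apart from the variation term in (14), the expected regret of the batch is therefore at most

$$\sqrt{2D\Delta_T}+\sum_{\ell:\,M_\ell\le\Delta_T}(408+32x_\ell)\sqrt{DM_\ell}.$$

For each $i\ge0$, at most one ratio $M_\ell/\Delta_T$ lies in $(2^{-i-1},2^{-i}]$. So this expression is at most

$$\sqrt{D\Delta_T}\Big[\sqrt2+\sum_{i\ge0}2^{-i/2}\big(408+32(i+1)\log2\big)\Big]\le1700\sqrt{D\Delta_T}.$$

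**Summing over batches.** There are at most $2T/\Delta_T$ batches, and their variations total at most $V_T$. Hence

$$R^\pi(\mathcal V,T)\le3400\,T\sqrt{D/\Delta_T}+3B\Delta_TV_T.\tag{15}$$

If $BV_T>T$, then (3) follows from $R^\pi\le T$, and if $V_T=0$ it is immediate from (15). Otherwise the quantity inside the ceiling defining $\Delta_T$ is at least $1$, so

$$B\Delta_TV_T\le2(DBV_T)^{1/3}T^{2/3},\qquad T\sqrt{D/\Delta_T}\le\sqrt{DT}+(DBV_T)^{1/3}T^{2/3}.$$

This proves (3).

**The size of $J$.** If $J=0$, then $\lambda(J+1)^3=\lambda\le5\log A\le5\log N$. If $J\ge1$, minimality in (1) gives

$$2^J\lambda<2\min\{\log N,A\log5\}.$$

As $\lambda>2\log5$, this implies $J<\log_2A$. As $(J+1)^3\le8\cdot2^J$, it also implies $\lambda(J+1)^3\le16\log N$. The two stated special cases follow. ∎

### D. Proof of Theorem 2

**Upper bound.** At the first step $s$ of each batch, keep one expert for each arm recommended at that step. At most $A$ experts are kept. Run INF for the length of the batch, treating the kept experts as arms.

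Some kept expert $b$ recommends the same arm at step $s$ as a best expert. Thus $y_s(b)=y_s^*$, and $y_t^*-y_t(b)\le2V[s,t]$ throughout the batch. The expert $b$ is determined before INF's first draw, so the expected regret against it is $O(\sqrt{A\Delta_T})$ by [5].

Summing over batches gives (15), up to constants, with $D=A$ and $B=2$. The same choice of $\Delta_T$ proves the upper bound.

**Lower bound.** Let expert $n\le A$ always recommend arm $n$. Let any remaining experts recommend arm $1$, and let any remaining arms pay zero. Pulling one of the latter arms gives no information and is no better than pulling arm $1$. The problem is therefore an $A$-armed bandit with the same oracle and the same variation. The lower bounds of [4] and [10] stated in Section II both apply, and their maximum is at least half their sum. ∎

### E. Proof of Theorem 3

We use the following special case of [13, Assumption 1 and Theorem 2], with the experts as the policy set and $\delta=1/T$.

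> Let $\beta,\kappa\ge1$. Suppose a base algorithm announces $F_t\in[0,1]$ before each step, and that for each $t\le T$, with probability at least $1-\delta/T$,
> $$F_t\ge\min_{\tau\le t}y_\tau^*-\beta V[1,t],\qquad\sum_{\tau\le t}\big(F_\tau-r_\tau(k_\tau)\big)\le\kappa\sqrt t+1+\beta tV[1,t].$$
> Then the MASTER reduction, without knowing the variation, ensures with probability at least $1-\delta$ that
> $$\sum_{t\le T}\big(y_t^*-r_t(k_t)\big)=\tilde O\big(\kappa^{2/3}(\beta V[1,T])^{1/3}T^{2/3}+\kappa\sqrt T\big).$$

MASTER runs copies of the base algorithm on randomly scheduled subsets of steps. The verification below applies to any fixed subset, since restricting an oblivious environment keeps it oblivious and cannot increase its variation.

As the base algorithm, take RELM in shared mode without restarts, with $x_\ell=x:=\log(2T^2/\delta)$ in every phase. It draws from $p_t$ by first drawing an expert from the corresponding mixture. Set $F_t=1$ in phase $0$. In phase $\ell+1$, let $F_t$ be $\max_{\mathcal E_\ell}\hat y_\ell+\theta_\ell$, clipped to $[0,1]$.

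By Proposition 1, all the $w_\ell$ vanish with probability at least $1-\delta/(2T)$. On this event, (13) and $E_\ell\le\theta_\ell+Bv_\ell$ give, for $t$ in phase $\ell+1$,

$$y_{s_\ell}^*-3BV[1,t]\le F_t\le y_t^*+2\theta_\ell+(B+1)V[1,t].$$

Clipping preserves both inequalities. The left one gives the first requirement with $\beta=5B$, and that requirement is trivial in phase $0$.

Combining the right inequality with (14), and using $t<4M_\ell$, gives

$$F_t-\langle p_t,\mu_t\rangle\le6\theta_\ell+5BV[1,t]\le12(50+4x)\sqrt{D/t}+5BV[1,t].$$

The final bound also holds in phase $0$, where $t\le2D$. By the Azuma–Hoeffding inequality,

$$\sum_{\tau\le t}\big(\langle p_\tau,\mu_\tau\rangle-r_\tau(k_\tau)\big)\le\sqrt{2tx}$$

with probability at least $1-\delta/(2T)$. Summing over steps gives the second requirement with $\kappa=25(50+4x)\sqrt D$.

We may assume $A\le T$, since otherwise the claim follows from $R^\pi\le T$. Then $\kappa=\tilde O(\sqrt A)$ and $\beta=\tilde O(1)$. MASTER's failure event adds at most $\delta T=1$ to the expected regret. ∎

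## V. Conclusion

Under a variation budget on the experts' expected rewards, the minimax dynamic regret has a near-optimal bound that does not grow with the size of the ensemble. For deterministic advice it has the same order as for an $A$-armed bandit without advice. For arbitrary advice in oblivious environments, RELM comes within a factor $O((\log A)^{2/3})$ of that rate. We leave open whether this remaining factor can be removed. The constants have not been optimised, and the running time of RELM still depends on $N$.

## References

[1] K. Pang, M. Dong, Y. Wu, and T. M. Hospedales, "Dynamic ensemble active learning: A non-stationary bandit with expert advice," in *ICPR*, 2018. arXiv:1810.07778.

[2] Y. Baram, R. El-Yaniv, and K. Luz, "Online choice of active learning algorithms," *JMLR*, 2004.

[3] W.-N. Hsu and H.-T. Lin, "Active learning by learning," in *AAAI*, 2015.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

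[5] J.-Y. Audibert and S. Bubeck, "Regret bounds and minimax policies under partial monitoring," *JMLR*, 2010.

[6] S. Kale, "Multiarmed bandits with limited expert advice," in *COLT*, 2014.

[7] N. Cesa-Bianchi, K. Eldowa, E. Esposito, and J. Olkhovskaya, "Improved regret bounds for bandits with expert advice," arXiv:2406.16802, 2024.

[8] Z. Chase, S. Ito, and I. Mehalel, "A tight lower bound for non-stochastic multi-armed bandits with expert advice," arXiv:2511.00257, 2025.

[9] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli, "Information capacity regret bounds for bandits with mediator feedback," arXiv:2402.10282, 2024.

[10] O. Besbes, Y. Gur, and A. Zeevi, "Optimal exploration–exploitation in a multi-armed bandit problem with non-stationary rewards," *Stochastic Systems*, 2019.

[11] H. Luo, C.-Y. Wei, A. Agarwal, and J. Langford, "Efficient contextual bandits in non-stationary worlds," in *COLT*, 2018.

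[12] Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei, "A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free," in *COLT*, 2019.

[13] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *COLT*, 2021. arXiv:2102.05406.

[14] M. Zhang, "Toward optimal switching regret for multi-armed bandits with oblivious adversary," arXiv:2609.13547, 2026.

[15] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang, "Efficient optimal learning for contextual bandits," in *UAI*, 2011.

[16] P. Auer and R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Period. Math. Hungar.*, 2010.

[17] M. Dudík, J. Langford, and L. Li, "Doubly robust policy evaluation and learning," in *ICML*, 2011.

[18] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, 2008.

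[19] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," in *COLT*, 2017.

[20] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
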